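\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Set}{Setting}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{Differentially Private Meta-Learning without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private parameter-transfer, each task trains a model by noisy SGD and a meta-learner averages these models into an initialization for future tasks.
Li, Khodak, Caldas, and Talwalkar bounded the transfer risk of this method by showing that every private model generalizes, a step that rests on the uniform stability of multi-pass SGD.
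We give a short proof of their theorem that needs no such step.
Because the meta-learner averages, only the \emph{mean} of each private model has to be good, and the risk of the mean is controlled by one tangent plane and the Cauchy--Schwarz inequality.
The proof analyzes the same algorithm and derives the risk bound from first principles.
It also removes the assumptions of smoothness and bounded loss, along with a logarithmic factor.
\end{abstract}

\section{Introduction}

Gradient-based meta-learning uses past tasks to find a starting point from which a new task can be learned with few samples.
When the past tasks hold sensitive records, their owners can protect them by releasing only differentially private (DP) models.
\citet{li20} formalized this requirement as \emph{task-global} DP.
Their main result, Theorem~3.1 of that paper, shows that it is compatible with learning: for convex tasks with quadratic growth, the leading term of the transfer risk scales with the spread of the task optima rather than with the size of the parameter space.

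The difficulty in their theorem is that noisy SGD reuses its samples, so its progress on the empirical risk does not directly say anything about the population risk.
The original proof closes this gap by importing the uniform stability of noisy mini-batch SGD \citep{bassily19}.
That result couples two runs on neighboring datasets and relies on the non-expansiveness of gradient steps on smooth convex functions \citep{hardt16}.
Stability is converted into generalization \citep{bousquet02}, combined with a logarithmic regret bound for the meta-learner, and passed through two online-to-batch conversions.

Our starting point is that this establishes more than the meta-learner needs.
Averaging $T$ models shrinks their fluctuations to $O(1/\sqrt T)$ whether or not any one of them generalizes, so it suffices to understand their means.
Unlike a trained model, its mean does not depend on the sample.
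If $w$ is the output of \emph{any} procedure run on $m$ convex $G$-Lipschitz losses, then the tangent plane of the empirical risk $\hat\ell$ at $\E w$ shows that the population risk $\ell_\cP$ satisfies
\begin{equation}\label{eq:idea}
\ell_\cP(\E w)\le\E\hat\ell(w)+\frac G{\sqrt m}\sqrt{\E\|w-z\|^2}\qquad\text{for every fixed point }z.
\end{equation}
The quantity $\E\|w-z\|^2$ is exactly the potential in the textbook analysis of SGD, so that analysis absorbs the last term with one extra line.

In summary, this paper contributes the following.
\begin{enumerate}[noitemsep,leftmargin=*]
\item We prove the transfer-risk bound of \citet{li20} without stability, coupling, uniform convergence, or a regret analysis of the meta-learner. The only fact we use about gradient methods is the expansion of a squared distance over one step.
\item We obtain a somewhat stronger theorem at no extra cost. The losses need not be smooth or bounded by one, and no factor of $\log T$ appears.
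\end{enumerate}

\subsection{Related Work}

\textbf{Private Meta-Learning.}
The algorithm and the theorem are due to \citet{li20}, who build on the non-private guarantees of \citet{denevi19} and \citet{khodak19a,khodak19b}.
We also keep their idea of scaling the private step size so that quadratic growth returns a fraction of the initial distance to the optimum.
\citet{zhou22} design different algorithms that protect entire tasks, motivated in part by avoiding smoothness and quadratic growth.
We know of no proof of the theorem considered here other than the original one.

\textbf{Generalization of Multi-Pass Gradient Methods.}
Stability bounds exist for non-smooth losses, but they require much smaller steps \citep{bassily20}, and with the usual steps multi-pass SGD can overfit \citep{vansover25}.
The closest arguments to ours evaluate the empirical gradient only at points that do not depend on the sample.
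\citet{amir22} do so along a second trajectory, that of gradient descent on the population risk, and show that the two trajectories stay close.
\citet{carmon23} take the tangent plane at the population minimizer and add a covering argument.
We use the same variance bound as these works, but place the tangent plane at the mean of the iterate, which makes both the second trajectory and the cover unnecessary.
We have not seen \eqref{eq:idea} stated before, though it is elementary enough to have been noticed.

\textbf{Model Averaging.}
The principle that averaging removes variance and leaves bias is familiar from distributed estimation \citep{zhang13,shamir14}.
The one-step inequality and the one-pass SGD bound that we rederive are classical \citep{nemirovski09}.

\section{Privacy and Transfer in Meta-Learning}\label{sec:prelim}

\subsection{Tasks and Task-Similarity}

Let $\Theta\subset\R^d$ be closed and convex with Euclidean diameter $D$, and let $\Pi$ be the projection onto $\Theta$.
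A \emph{task} $\cP$ is a distribution over convex $G$-Lipschitz losses $\ell:\Theta\to\R$.
We write $\nabla\ell$ for the gradient or, if $\ell$ is not smooth, a measurable choice of subgradient, with $\|\nabla\ell\|\le G$.
The population risk is $\ell_\cP=\E_{\ell\sim\cP}\ell$, assumed finite.
Its set of minimizers $\Theta_\cP$ is nonempty, compact, and convex, so the distance
\[
\Delta_\cP(\theta)=\min_{z\in\Theta_\cP}\|\theta-z\|
\]
is a convex and $1$-Lipschitz function of $\theta$.
The task has \emph{quadratic growth} with parameter $\alpha>0$ if
\begin{equation}\label{eq:qg}
\frac\alpha2\Delta_\cP(\theta)^2\le\ell_\cP(\theta)-\min_\Theta\ell_\cP\qquad\text{for all }\theta\in\Theta.
\end{equation}
Tasks are drawn from a meta-distribution $\cQ$, whose spread is measured by
\begin{equation}\label{eq:V}
V^2=\min_{\phi\in\Theta}\ \E_{\cP\sim\cQ}\max_{z\in\Theta_\cP}\|z-\phi\|^2 .
\end{equation}
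These definitions allow several minimizers, as in the appendix of \citet{li20}.
With unique minimizers they agree with the definitions in the main text of that paper, up to a factor of $2$ in $V^2$.

\subsection{Task-Global Differential Privacy}

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in A]\le e^\varepsilon\,\mathbb P[\mathcal M(S')\in A]+\delta$ for every event $A$ and all datasets $S,S'$ that differ in one record.
Task-global DP asks this of the message that each task sends to the meta-learner.

\section{Private Parameter-Transfer by Averaging}

\subsection{Algorithm}\label{sec:alg}

Each training task runs the \emph{noisy SGD} of \citet[Algorithm~1]{bassily19} on its $m$ losses.
Given a start $w_0$, a number of steps $n$, and a step size $h=\gamma/(G\sqrt n)$, this procedure iterates $w_{k+1}=\Pi(w_k-hg_k)$ and returns $\bar\theta=\frac1n\sum_{k=1}^nw_k$.
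The vector $g_k$ is the average gradient at $w_k$ over a mini-batch drawn uniformly with replacement from the $m$ losses, plus independent $\mathcal N(0,\sigma^2I_d)$ noise, where
\[
\sigma^2=\frac{8nG^2\log\frac1\delta}{\varepsilon^2m^2}.
\]
The batch size is $\max\{m\sqrt{\varepsilon/(4n)},1\}$ and plays no role in our risk analysis.

Algorithm~\ref{alg:meta} is the method of \citet{li20} with the meta-update fixed in their analysis, namely the running mean (Remark~\ref{rem:oco} covers other updates).
We omit the non-private models that training tasks keep for their own use, since these never affect the meta-learner.

\begin{algorithm}[t]
\DontPrintSemicolon
Choose any $\phi_1\in\Theta$.\;
\For{$t=1,\dots,T$}{
Task $t$ runs noisy SGD from $\phi_t$ on $m$ i.i.d.\ losses from $\cP_t$ and releases the output $\bar\theta_t$.\;
The meta-learner sets $\phi_{t+1}=\frac1t\sum_{s=1}^t\bar\theta_s$.\;
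}
\KwResult{$\hat\phi=\frac1T\sum_{t=1}^T\phi_t$.}
\caption{\label{alg:meta}Private parameter-transfer \citep{li20}.}
\end{algorithm}

A test task with losses $\ell_1,\dots,\ell_m$ runs online gradient descent (OGD).
It sets $\theta_1=\hat\phi$ and $\theta_{i+1}=\Pi(\theta_i-\eta\nabla\ell_i(\theta_i))$, and uses the model $\hat\theta=\frac1m\sum_{i=1}^m\theta_i$.

\subsection{Privacy Guarantees}\label{sec:privacy}

As in the original theorem, privacy is inherited from the given subroutine.
For $\varepsilon\le1$ and $\delta\le1/m^2$, noisy SGD with the above noise and batch size is $(\varepsilon,\delta)$-DP for any start and step size \citep[Theorem~3.1]{bassily19}.
The start $\phi_t$ does not depend on the records of task $t$, and later messages depend on them only through $\bar\theta_t$.
By post-processing, the whole transcript is therefore $(\varepsilon,\delta)$-DP with respect to each task's records.

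\subsection{Learning Guarantees}

\begin{Thm}\label{thm:main}
Let $\cQ$ be a distribution over tasks with convex $G$-Lipschitz losses and quadratic growth~\eqref{eq:qg}.
Draw $\cP_1,\dots,\cP_T,\cP$ independently from $\cQ$, run Algorithm~\ref{alg:meta} on the first $T$ tasks, and obtain $\hat\theta$ by OGD from $\hat\phi$ on $m$ i.i.d.\ losses from $\cP$.
Then $n,\gamma,\eta$ can be chosen so that
\[
\E\Big[\ell_\cP(\hat\theta)-\min_\Theta\ell_\cP\Big]
\le\frac{3GV}{\sqrt m}+\frac{\alpha D^2}{2T}+\frac{250G^2}\alpha\max\left\{\frac{d\log\frac1\delta}{\varepsilon^2m^2},\frac1m\right\}.
\]
\end{Thm}

Together with Section~\ref{sec:privacy}, this implies Theorem~3.1 of \citet{li20}.
That theorem has the same three terms, with $G$ and logarithms absorbed into $\tilde{\mathcal O}$ notation, and further assumes that the losses are smooth and bounded by one.
Since we compare against the optimum of the test task, the bound holds against every comparator $\theta^\ast\in\Theta$, including one that depends on $\cP$.

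The proof, given in full in Appendix~\ref{app:proofs}, has three steps.
Lemma~\ref{lem:mean} is inequality~\eqref{eq:idea}.
Lemma~\ref{lem:task} inserts it into the SGD recursion and finds that the mean of a released model is four times closer to the task optimum than its start, up to a small additive error.
Lemma~\ref{lem:meta} averages over tasks and concludes that $\phi_t$ is close to the optimum of a new task, which is all that OGD requires.

\section{Conclusions}

We have shown that the transfer guarantee for private parameter-transfer does not depend on the generalization of the individual private models.
Convexity controls their means, and the meta-learner's average handles their fluctuations.
The argument sees the privacy mechanism only through the unbiasedness and second moment of its gradient estimates, so it also applies to other sampling schemes and noise distributions with these two properties.

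\appendix
\section{Proofs of Learning Guarantees}\label{app:proofs}

\begin{Set}\label{set}
Under the assumptions of Theorem~\ref{thm:main}, let
\[
\rho^2=\max\left\{\frac{d\log\frac1\delta}{\varepsilon^2m^2},\frac1m\right\}.
\]
Take any integer $n\ge1/(64\rho^2)$ and set $\gamma=64G/(\alpha\sqrt n)$, so that the private step size is $h=64/(\alpha n)$.
For a random scalar or vector $X$, write $\rms X=(\E\|X\|^2)^{1/2}$.
\end{Set}

This range of $n$ includes the choice $\min\{m/8,\ \varepsilon^2m^2/(32d\log\frac1\delta)\}$ of \citet{li20}, rounded to a positive integer.

We will use the following observation twice.
Let $z\in\Theta$ be fixed, let $f$ be a possibly random convex function, and suppose that $\E[g\mid f,w]$ is a subgradient of $f$ at $w$.
Projection does not increase the distance to $z$, so expanding the square gives, for any step size $h>0$,
\begin{equation}\label{eq:step}
\E\|\Pi(w-hg)-z\|^2\le\E\|w-z\|^2-2h\,\E[f(w)-f(z)]+h^2\,\E\|g\|^2 .
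\end{equation}

\begin{Lem}\label{lem:mean}
Fix a task $\cP$ and a point $z\in\Theta$, and let $\hat\ell$ be the average of $m$ i.i.d.\ losses from $\cP$.
Every random point $w\in\Theta$, however it depends on these losses, satisfies
\[
\ell_\cP(\E w)\le\E\hat\ell(w)+\frac G{\sqrt m}\rms{w-z}.
\]
\end{Lem}
\begin{proof}
The point $u=\E w$ is deterministic.
Hence $\E\hat\ell(u)=\ell_\cP(u)$, and $\xi=\nabla\hat\ell(u)-\E\nabla\hat\ell(u)$ is an average of $m$ independent centered vectors, with $\E\|\xi\|^2\le G^2/m$.
By convexity,
\[
\E\hat\ell(w)\ge\ell_\cP(u)+\E\langle\nabla\hat\ell(u),w-u\rangle=\ell_\cP(u)+\E\langle\xi,w-z\rangle,
\]
where the equality uses $\E[w-u]=0$ and then $\E\xi=0$.
Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{Lem}\label{lem:task}
In Setting~\ref{set}, fix a task $\cP$ and a start $\phi\in\Theta$.
The output $\bar\theta$ of noisy SGD satisfies
\[
\Delta_\cP(\E\bar\theta)\le\frac14\Delta_\cP(\phi)+\frac{150G\rho}\alpha,
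\]
where the expectation is over the sample, the mini-batches, and the noise.
\end{Lem}
\begin{proof}
Let $z\in\Theta_\cP$ be nearest to $\phi$, and put $r_k=\rms{w_k-z}$ and $b_k=\Delta_\cP(\E w_k)$.
For the analysis only, continue the run to $w_{n+1}$.
Lemma~\ref{lem:mean} and quadratic growth give
\[
\E[\hat\ell(w_k)-\hat\ell(z)]\ge\frac\alpha2b_k^2-\frac{Gr_k}{\sqrt m}.
\]
Insert this into \eqref{eq:step} with $f=\hat\ell$.
Since $\E\|g_k\|^2\le G^2+d\sigma^2$ and $2hGr_k/\sqrt m\le r_k^2/n+nh^2G^2/m$, we get
\[
r_{k+1}^2\le qr_k^2-\alpha hb_k^2+c,\qquad\text{where}\quad q=1+\frac1n,\quad
c=h^2\Big(\frac{nG^2}m+G^2+d\sigma^2\Big)\le73nh^2G^2\rho^2 .
\]
Divide by $q^{k+1}$ and sum over $k=0,\dots,n$.
The terms in $r_k$ telescope, and $q^{n+1}\le4$ and $\sum_{j\ge1}q^{-j}=n$, so $\frac{\alpha h}4\sum_{k=0}^nb_k^2\le r_0^2+nc$.
By convexity of $\Delta_\cP^2$ and $nh=64/\alpha$,
\[
\Delta_\cP(\E\bar\theta)^2\le\frac1n\sum_{k=1}^nb_k^2\le\frac{r_0^2+nc}{16}\le\frac{\Delta_\cP(\phi)^2}{16}+73\Big(\frac{16G\rho}\alpha\Big)^2 .
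\]
Take square roots and use $16\sqrt{73}<150$.
\end{proof}

\begin{Lem}\label{lem:meta}
In Setting~\ref{set}, let $\cP\sim\cQ$ be the test task, $a_t=\rms{\Delta_\cP(\phi_t)}$, and $K=3V+200G\rho/\alpha$.
Then $a_t\le K+5D/\sqrt t$ for all $t$.
\end{Lem}
\begin{proof}
Let $u_s$ be the conditional mean of $\bar\theta_s$ given $\cP_s$ and all earlier rounds.
Apply Lemma~\ref{lem:task} under this conditioning.
Since $(\phi_s,\cP_s)$ and $(\phi_s,\cP)$ have the same law, it gives $\rms{\Delta_{\cP_s}(u_s)}\le a_s/4+150G\rho/\alpha$.
If $\phi^\ast$ attains the minimum in \eqref{eq:V}, the triangle inequality through $\phi^\ast$ shows that
\[
\Delta_\cP(u_s)\le\Delta_{\cP_s}(u_s)+\max_{z\in\Theta_{\cP_s}}\|z-\phi^\ast\|+\max_{z\in\Theta_\cP}\|z-\phi^\ast\| .
\]
Each maximum has $L^2$ norm $V$, so $\rms{\Delta_\cP(u_s)}\le(a_s+3K)/4$.

The vectors $\bar\theta_s-u_s$ are martingale differences, hence orthogonal in $L^2$, and have length at most $D$.
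Thus $\phi_{t+1}$ is within $D/\sqrt t$ of $\frac1t\sum_{s\le t}u_s$ in $L^2$.
As $\Delta_\cP$ is convex and $1$-Lipschitz,
\[
a_{t+1}\le\frac1t\sum_{s=1}^t\frac{a_s+3K}4+\frac D{\sqrt t}.
\]
The claim holds for $t=1$ because $a_1\le D$.
If it holds up to $t$, then $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ gives $a_{t+1}\le K+\frac72D/\sqrt t\le K+5D/\sqrt{t+1}$.
\end{proof}

\begin{Thm}\label{thm:explicit}
In Setting~\ref{set}, let $R=3V+200G\rho/\alpha+10D/\sqrt T$ and $\eta=R/(G\sqrt m)$.
Then
\[
\E\Big[\ell_\cP(\hat\theta)-\min_\Theta\ell_\cP\Big]\le\frac{GR}{\sqrt m}\le\frac{3GV}{\sqrt m}+\frac{\alpha D^2}{2T}+\frac{250G^2\rho^2}\alpha .
\]
In particular, Theorem~\ref{thm:main} holds.
\end{Thm}
\begin{proof}
Convexity and Lemma~\ref{lem:meta} give $\rms{\Delta_\cP(\hat\phi)}\le\frac1T\sum_{t\le T}a_t\le R$.
Condition on $\cP$ and $\hat\phi$, and let $z\in\Theta_\cP$ be nearest to $\hat\phi$.
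Each step of OGD uses a fresh loss, so \eqref{eq:step} applies with $f=\ell_\cP$ and step size $\eta$.
Summing over the $m$ steps, using convexity of $\ell_\cP$, and removing the conditioning yields
\[
\E\Big[\ell_\cP(\hat\theta)-\min_\Theta\ell_\cP\Big]\le\frac{R^2}{2\eta m}+\frac{\eta G^2}2=\frac{GR}{\sqrt m}.
\]
The second inequality of the theorem follows from $\frac1{\sqrt m}\le\rho$ and $\frac{10GD}{\sqrt{mT}}\le\frac{\alpha D^2}{2T}+\frac{50G^2}{\alpha m}$.
\end{proof}

\begin{Rem}[Other meta-updates]\label{rem:oco}
Although Theorem~\ref{thm:main} does not need it, the means also suffice for the regret-based argument of \citet{li20}.
Suppose that $\phi_t\in\Theta$ comes from any online algorithm guaranteeing $\sum_{t\le T}(\|\phi_t-\bar\theta_t\|^2-\|\phi^\ast-\bar\theta_t\|^2)\le H$.
Each summand is affine in $\bar\theta_t$, so in expectation we may replace $\bar\theta_t$ by $u_t$.
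Let $\tau$ be an independent uniform index in $\{1,\dots,T\}$, and put $a=\rms{\Delta_{\cP_\tau}(\phi_\tau)}$ and $b=\rms{\Delta_{\cP_\tau}(u_\tau)}$.
Then
\[
a\le b+\rms{\phi_\tau-u_\tau}\le b+\rms{\phi^\ast-u_\tau}+\sqrt{H/T}\le2b+V+\sqrt{H/T}.
\]
Lemma~\ref{lem:task} gives $b\le a/4+150G\rho/\alpha$, so $\rms{\Delta_\cP(\hat\phi)}\le a\le2V+600G\rho/\alpha+2\sqrt{H/T}$.
Taking this bound as $R$ in the last proof recovers Theorem~\ref{thm:main}, up to constants, with $H$ in place of $D^2$.
\end{Rem}

\end{document}
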